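\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact translationally invariant neural and tensor networks for gapped chiral states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

We study whether a strictly local, translationally invariant network can describe a gapped chiral phase. The no-go theorem of Dubail and Read rules this out for Gaussian networks, and non-Gaussian networks are widely expected to suffer from the same power-law correlations. We prove that they need not. We construct one fermionic tensor of finite bond dimension, or equivalently one nearest-neighbor Boltzmann machine, whose state on every sufficiently large torus is exactly the unique ground state of a chiral $p$-wave superconductor with arbitrarily weak interactions. Both the interactions and the correlations decay as stretched exponentials, and the gap stays open as the interactions are switched on. The same holds for Chern insulators with exact charge conservation.

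\end{abstract}

\section{Introduction}

Many gapped phases of matter contain a state that is specified by a single tensor: copies of the tensor are placed on the sites of a lattice and contracted. Such projected entangled pair states (PEPS) underlie much of our understanding of non-chiral topological order \cite{CPSV21}. Chiral phases have been the outstanding exception. Translationally invariant Gaussian PEPS can be chiral \cite{WTSC13, DR15}, but then their correlations decay slowly and their local quadratic parent Hamiltonians are gapless \cite{DR15}. Non-Gaussian chiral PEPS, whether built by hand or optimized numerically, show similar tails \cite{YWT15, PCS15, HVPV22}.

Huang and Moore \cite{HM21} suggested that neural network states \cite{CT17} may do better. They approximated a chiral $p$-wave superconductor on an $L\times L$ lattice by a Boltzmann machine with connections of length $O(\log L)$, and asked for a PEPS approximation with bond dimension $\poly(L)$. Cirac and Trivedi \cite{CT26} recently gave one; see Ref. \cite{OAI26} for general gapped spin systems. These networks are approximate and grow with the system. Niu and Huang \cite{NH26} numerically removed the tails at fixed bond dimension, but by adding a time-reversed copy that cancels the chirality. Our main contributions are
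\begin{itemize}
\item We construct a translationally invariant PEPS with a fixed tensor that is the exact ground state of a gapped, quasi-local Hamiltonian in the chiral $p$-wave phase. Its correlations decay faster than any power law. It is also a Boltzmann machine with nearest-neighbor connections and a constant number of units per site.
\item We obtain the same for insulators of any Chern number, with exact charge conservation.
\end{itemize}
Thus, chirality, translational invariance, finite bond dimension, and rapid decay of correlations are compatible once the network is allowed to be non-Gaussian. This is a statement about representational power. The bond dimension is enormous, and the decay we prove is stretched exponential rather than exponential.

\section{Boltzmann machines}

We first fix the two kinds of networks. We work on the $L\times L$ torus with the maximum metric, and all fermionic variables are antiperiodic in both directions. Subsets of the torus are freely identified with periodic subsets of $\mathbb Z^2$.

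A fermionic tensor $A$ is an even polynomial in finitely many Grassmann variables. There is one variable for each physical mode of a site, identified with its creation operator, and there are several for each of the four bonds. Put a copy of $A$ on each site, multiply by $e^{\xi\xi'}$ for each pair of variables facing each other across a bond, and integrate out the bond variables. Applying the result to the vacuum $|0\rangle$ gives the PEPS generated by $A$ \cite{KSVC10}. A bond can carry qubits or classical labels, encoded as even monomials. Every circuit of even gates is a network of fermionic tensors, in which a crossing of wires is one more tensor \cite{BPE09}.

Reference \cite{HM21} considers Boltzmann machines with Ising units $\sigma_a=\pm1$ and machines with Grassmann units $\xi_m$. We use both, and allow an Ising unit to modulate the weight between two Grassmann units:
\begin{equation} \label{bm}
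E=\sum_ah_a\sigma_a+\sum_{a,b}w_{ab}\sigma_a\sigma_b+\sum_{m,n}\Big(w'_{mn}+\sum_aw''_{amn}\sigma_a\Big)\xi_m\xi_n.
\end{equation}
The parameters are complex, and the visible units are the creation operators. The state is obtained from $e^{-E}|0\rangle$ by summing and integrating over the hidden units.

\begin{proposition} \label{nn}
Up to normalization, the PEPS generated by any fermionic tensor is the state of a translationally invariant Boltzmann machine (\ref{bm}) with finitely many units per site and only on-site and nearest-neighbor connections.
\end{proposition}

\begin{proof}
The bond factors already have the required form. Introduce an Ising unit $\sigma_{mn}$ for each pair $m<n$ of variables of $A$. The monomial $\prod_{(m,n)\in S}\xi_m\xi_n$ is the average of $e^{\sum\sigma_{mn}\xi_m\xi_n}\prod_{(m,n)\in S}\sigma_{mn}$. Hence, $A=\sum_\sigma f(\sigma)e^{\sum\sigma_{mn}\xi_m\xi_n}$ for some $f$. Write $f=\prod_\tau f_\tau$, where $f_\tau(\sigma)$ equals $f(\tau)$ for $\sigma=\tau$ and $1$ otherwise. By interpolation, $f_\tau$ is a polynomial in $e^{2\tau\cdot\sigma}$ with constant term $1$. Each of its linear factors takes one hidden unit, because $1+e^{2(h+\tau\cdot\sigma)}=e^{h+\tau\cdot\sigma}\sum_{\sigma'=\pm1}e^{\sigma'(h+\tau\cdot\sigma)}$.
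\end{proof}

\section{Chiral topological states}

Each site carries a mode $c_x$ and five auxiliary modes $d_x,q_{x,1},\ldots,q_{x,4}$. Let
\begin{gather}
H_0=\sum_k\big(2M_kc_k^\dag c_k+\Delta_kc_k^\dag c_{-k}^\dag+\Delta_k^*c_{-k}c_k\big)+\sum_x\Big(d_x^\dag d_x+\sum_{i=1}^4q_{x,i}^\dag q_{x,i}\Big),\\
\Delta_k=\sin k_1-i\sin k_2,\quad M_k=\mu-\cos k_1-\cos k_2,\quad0<\mu<2.
\end{gather}
The first sum is the chiral $p$-wave superconductor \cite{RG00} of Ref. \cite{HM21}, up to a particle-hole transformation and a phase. The second adds five empty bands. The quasiparticle energies are at least $\epsilon=\min\{1,\min_k2\sqrt{M_k^2+|\Delta_k|^2}\}>0$, where $k$ ranges over the whole Brillouin zone. Antiperiodic boundary conditions are natural here: with periodic ones the ground state has odd parity, whereas a PEPS is even.

A perturbation is a sum $V=\sum_x\sum_{r\ge0}V_{x,r}$ of even Hermitian operators, where $V_{x,r}$ is supported within distance $r$ of $x$. We measure it by
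\begin{equation}
\|V\|_\alpha=\max_x\sum_re^{r^\alpha}\|V_{x,r}\|.
\end{equation}

\begin{theorem} \label{main}
There is a constant $0<\alpha<1$ such that for any $\delta>0$ there exists a fermionic tensor $A$ with the following properties. For all sufficiently large $L$, the PEPS generated by $A$ is nonzero. Let $\Phi$ be its normalization. There is a translationally invariant perturbation $V$ of the $L\times L$ system with $\|V\|_\alpha\le\delta$ such that
\begin{enumerate}
\item[(i)] $H_0+tV$ has a unique ground state and a gap of at least $\epsilon/2$ for all $0\le t\le1$;
\item[(ii)] $\Phi$ is the ground state of $H_0+V$;
\item[(iii)] in $\Phi$, the connected correlation of single-site operators of unit norm at distance $r$ is $O(e^{-r^\alpha})$, uniformly in $L$.
\end{enumerate}
\end{theorem}

Properties (i) and (ii) place $\Phi$ in the chiral phase of $H_0$, and Proposition \ref{nn} makes it a local neural network state. No Gaussian tensor can achieve this. The covariance of a Gaussian PEPS is a rational function of $e^{ik_1},e^{ik_2}$. Property (iii) would make it smooth and therefore analytic \cite{BCR98}, and then its Chern number vanishes \cite{DR15}.

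\begin{corollary} \label{chern}
For every integer $\nu$, there is a finite-range free-fermion insulator of Chern number $\nu$ for which Theorem \ref{main} holds with a charge-conserving $V$.
\end{corollary}

The rest of the paper proves these statements. The main idea is to prepare the state scale by scale, with an accuracy that improves rapidly with the scale. The large scales need so few wires per unit length that all scales fit into a finite bond dimension. Such a circuit needs a hierarchy of coarse lattices, and any fixed choice of them breaks translational invariance. We let the vacuum fluctuations of the modes $q_{x,i}$ choose the lattices (Sections \ref{multi}--\ref{circ}). The resulting superposition is exactly translationally invariant. We then find a single tensor that lays out the circuit by itself (Section \ref{tns}), and finally absorb all errors into the Hamiltonian (Section \ref{parent}).

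\section{Multiscale decomposition} \label{multi}

Let $\kappa>0$ be a small rational absolute constant, to be fixed in Section \ref{tns}, and let $s_1$ be a large integer, chosen last. Define
\begin{equation}
n_j=3\lceil s_j^\kappa\rceil,\quad s_{j+1}=n_j^2s_j,\quad\ell_j=n_js_j\qquad(j\ge1).
\end{equation}
Put $s_0=1$, $n_0=n_1$, and $\rho_j=n_j\ell_{j+1}$ for $j\ge0$. The scales grow doubly exponentially. For small $\kappa$ and large $s_1$, we have for all $j\ge1$
\begin{equation}
n_{j+1}\le n_j^{1.1},\quad\ell_{j+1}\le\ell_j^2,\quad100^j+\log\ell_{j+1}\le n_j^{1/4}.
\end{equation}
Let $J$ be the least index with $\ell_J\ge L/4$. We assume $L\ge100\rho_1$, so that $J\ge2$.

Unless stated otherwise, constants are independent of $j,L,s_1$. We write $\eta_j$ for any bound of the form $\exp(-\ell_{j+1}^c)$, with a constant $c>0$, that holds once $s_1$ is large enough. For example, $\poly(\ell_{j+1})\eta_j$, $\sqrt{\eta_j}$, $\eta_{j-1}$, and $e^{-\Omega(\sqrt{n_j})}$ are all bounded by some $\eta_j$. Majorana operators are normalized by $\{\gamma_m,\gamma_n\}=\delta_{mn}$. By linearity we may assume that each operator $O$ has a definite parity $|O|$. For odd $a$, let $[a,O\}=aO-(-1)^{|O|}Oa$.

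For the analysis only, we add layers of modes $c_{j,x}$ for $1\le j<J$, and put $c_{0,x}=c_x$. For an odd function $g$, let
\begin{equation}
\Gamma_j[g]=\frac12\sum_kg(k)c_{j,k}^\dag c_{j,-k}^\dag-\mathrm{H.c.}
\end{equation}
The ground state of $H_0$ is $e^{\Gamma_0[g_0]}|0\rangle$, where
\begin{equation}
g_0(k)=-\theta_k\frac{\Delta_k}{|\Delta_k|},\quad\cos2\theta_k=\frac{M_k}{\sqrt{M_k^2+|\Delta_k|^2}},\quad0\le\theta_k\le\frac\pi2.
\end{equation}
Among the zeros of $\Delta_k$, only $k=0$ has $M_k<0$. Hence, $g_0$ is analytic away from $0$, and near $0$ it differs from $g_*=-\pi\Delta_k/(2|\Delta_k|)$ by an analytic function.

Let $\zeta(t)=e^{-1/t}$ for $t>0$ and $\zeta(t)=0$ otherwise. With $|k|$ the Euclidean norm, the cutoff
\begin{equation}
\chi(k)=\frac{\zeta(1-|k|^2)}{\zeta(1-|k|^2)+\zeta(|k|^2-1/4)}
\end{equation}
equals $1$ for $|k|\le1/2$ and $0$ for $|k|\ge1$. Put $g_j(k)=g_*(k)\chi(\ell_jk)$ for $j\ge1$. For $0\le j<J$, define
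\begin{equation}
\Omega_j=e^{\Gamma_j[g_j]}|0\rangle,\quad K_j=\Gamma_j[g_j-g_{j+1}],\quad T_j=\frac\pi2\sum_k\chi(\ell_{j+1}k/2)c_{j,k}^\dag c_{j+1,k}-\mathrm{H.c.},
\end{equation}
except that $T_{J-1}=0$. With $\Omega_J=|0\rangle$, we have
\begin{equation} \label{ideal}
\Omega_j=e^{K_j}e^{T_j}\Omega_{j+1}.
\end{equation}
Indeed, $e^{T_j}$ moves all modes with $|k|\le1/\ell_{j+1}$ from layer $j+1$ to layer $j$. The pairing operators commute because each $g_j(k)$ is a real multiple of $\Delta_k$. Finally, $g_J$ vanishes at every allowed momentum because $|k|\ge\sqrt2\pi/L>1/\ell_J$.

From now on $G$ denotes $K_j$ or $T_j$. For a subset $Y$ of the torus, let
\begin{equation}
G[Y]=\sum_{y\in Y}\sum_{z\in\mathbb Z^2}F(y-z)c_{j,y}^\dag o_z-\mathrm{H.c.},
\end{equation}
where $o_z=c_{j,z}^\dag$ for $K_j$ and $o_z=c_{j+1,z}$ for $T_j$. The kernel $F$ is the Fourier transform of the symbol of $G$ on the infinite lattice, so that $G[Y]=G$ when $Y$ is the whole torus. For some $c>0$,
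\begin{equation} \label{kernel}
\sum_y|F(y)|e^{c\sqrt{|y|/\ell_{j+1}}}=O(\log\ell_{j+1}).
\end{equation}
To see this, recall that the $n$th derivatives of $\chi$ are bounded by $C^{n+1}n!^2$. By integration by parts, a compactly supported or periodic function with such bounds has a Fourier transform that decays as $e^{-\Omega(\sqrt{|y|})}$. The symbol of $T_j$ is such a function of $\ell_{j+1}k$. The symbol $g_j-g_{j+1}$ is a sum of $O(\log\ell_{j+1})$ pieces $g_*(k)(\chi(tk)-\chi(t'k))$ with $1\le t\le t'\le\min\{2t,\ell_{j+1}\}$, together with $g_0-g_*\chi$ if $j=0$. Each piece obeys uniform bounds of this kind as a function of $tk$, and so contributes $O(1)$. For the same reason, the covariance of $\Omega_j$ at distance $r$ is $O(e^{-c\sqrt{r/\ell_{j+1}}})$. For $j\ge1$ its symbol involves only $\cos(\pi\chi(\ell_jk))$ and $g_*(k)\sin(\pi\chi(\ell_jk))$, and the latter vanishes near $k=0$.

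\begin{lemma} \label{cone}
Let $O$ be supported in a ball of radius $\poly(\ell_{j+1})$. If $Y$ and $Y'$ agree within distance $\rho_j$ of the ball, then for $|t|\le1$,
\begin{equation}
\|e^{tG[Y]}Oe^{-tG[Y]}-e^{tG[Y']}Oe^{-tG[Y']}\|\le\eta_j\|O\|.
\end{equation}
\end{lemma}

\begin{proof}
The maximal row or column sum of a matrix, weighted by $e^{c\sqrt{\dist/\ell_{j+1}}}$, is a submultiplicative norm. By Eq. (\ref{kernel}), the single-particle propagator of $G[Y]$ has norm $\poly(\ell_{j+1})$. If $\gamma$ is at distance $r$ from the ball, then $O(t)=e^{tG[Y]}Oe^{-tG[Y]}$ therefore satisfies
\begin{equation}
\|[\gamma,O(t)\}\|\le\poly(\ell_{j+1})e^{-c\sqrt{r/\ell_{j+1}}}\|O\|.
\end{equation}
Every term of $G[Y]-G[Y']$ has $y$ at distance more than $\rho_j$ from the ball. Summing over $z$ with Eq. (\ref{kernel}) and then over $y$ gives $\|[G[Y]-G[Y'],O(t)]\|\le\eta_j\|O\|$. Duhamel's formula completes the proof.
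\end{proof}

\section{Random lattices}

The even operators $i(q_{x,1}+q_{x,1}^\dag)(q_{x,2}+q_{x,2}^\dag)$ and $i(q_{x,3}+q_{x,3}^\dag)(q_{x,4}+q_{x,4}^\dag)$ are called the first and second seeds at $x$. All seeds commute, and in the vacuum they are independent uniform bits. They will control gates coherently and are never measured.

From the seeds we define sets of markers $X_0\supset X_1\supset\cdots\supset X_J=\emptyset$. Each $x\in X_j$ has a level-$j$ name of $n_j^2$ bits. The set $X_0$ is the whole torus, and the name of $x$ is the string of first seeds at $x+(i,0)$ for $0\le i<n_0^2$.

For $j+1<J$, call $x\in X_j$ a candidate if its name begins with the word $10\cdots0$ of length $m_j=\lceil\log_2(18s_{j+1}^2/s_j^2)\rceil$. A candidate $x$ belongs to $X_{j+1}$ if there is no other candidate within distance $s_{j+1}$, and at least $n_{j+1}^2$ other points of $X_j$ lie within distance $s_{j+1}/2$. The first $n_{j+1}^2$ of these points, in lexicographic order of their displacement from $x$, form the register of $x$. The second seeds on the register form its level-$(j+1)$ name.

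These rules commute with translations. For $j\ge1$, points of $X_j$ are more than $s_j$ apart and their registers lie in $X_{j-1}\setminus X_j$. Thus, all registers of all levels are disjoint. By induction, whether $x\in X_j$, and if so its register and name, depend only on the seeds within distance $2s_j$.

For $j\ge1$, finding $X_j$ and its registers does not read any second seed on $X_{j-1}$. Conditioned on these data, the level-$j$ names are therefore independent and uniform. In particular, two given markers are both candidates with probability at most $4^{-m_j}$, and have the same name with probability $2^{-n_j^2}$. Both facts also hold for $j=0$: the word $10\cdots0$ cannot overlap itself, and equality of two names imposes $n_0^2$ independent linear conditions.

\begin{lemma} \label{dense}
Let $1\le j<J$ and $\ell_j\le t\le L/4$. Except with probability $e^{-n_j}$, a given ball of radius $t$ contains at least $(t/s_j)^2/n_j$ points of $X_j$.
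\end{lemma}

\begin{proof}
We show at the same time that $\pi_j:=\Pr(x\in X_j)\ge100^{-j}s_j^{-2}$. This is trivial for $j=0$. Suppose it holds for some $j\ge1$. Cut the ball into a grid of rectangles with sides between $5s_j$ and $10s_j$, and divide them into four classes by the parities of their row and column. Within a class, the numbers of markers in the rectangles are independent, bounded by a constant, and of mean at least $100^{-j}$. Each class has $\Omega(n_j^2)$ rectangles. By Hoeffding's inequality, the total is at least half its mean except with probability $4e^{-\Omega(n_j^2100^{-2j})}\le e^{-n_j}$. This proves the lemma for $j$.

For any $j\ge0$, at most $9s_{j+1}^2/s_j^2$ points of $X_j$ are within distance $s_{j+1}$ of a given one. That point is thus the only candidate among them with probability at least $2^{-m_j-1}\ge s_j^2/(72s_{j+1}^2)$. There are enough points for its register except with probability $e^{-n_j}$. This is clear for $j=0$, and otherwise follows from the case $t=s_{j+1}/2$, since $n_j^3/4>n_{j+1}^2+1$. Hence, $\pi_{j+1}s_{j+1}^2\ge100^{-j}/72-s_{j+1}^2e^{-n_j}\ge100^{-j-1}$.
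\end{proof}

We also need a schedule for the gates. Call distinct points of $X_j$ neighbors if they are within distance $15\rho_j$ on the torus. Read names as integers. If the name of $x$ differs from those of all its neighbors, let $p$ be the least prime that divides none of the differences. The color of $x$ is the pair consisting of $p$ and its name modulo $p$. Otherwise $x$ has no color. Neighbors never share a color. The product of the differences has $\poly(n_j)$ bits, so there are $\poly(n_j)$ possible colors for $j\ge1$. For $j=0$ there are $\poly(\ell_1)$. We order them lexicographically.

The seeds are called $j$-good in a ball if every point of $X_j$ in the ball has a color, and every site of the ball is within distance $\ell_i$ of $X_i$ for those $i\in\{j,j+1\}$ with $1\le i<J$. By Lemma \ref{dense} and a union bound,
\begin{equation} \label{good}
\Pr\big(\textnormal{not $j$-good in a given ball of radius }\poly(\ell_{j+1})\big)\le\eta_j.
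\end{equation}
Note that nothing is required of the lower levels, which typically have many defects in such a ball.

\section{Circuit states} \label{circ}

We now compress each layer onto its markers. For $j\ge1$, assign each $y\in\mathbb Z^2$ to the lexicographically first point of $X_j$ within distance $\ell_j$, if there is one. The sites assigned to $x$ form its cell $C_x$. Gram--Schmidt orthogonalization of the monomials in $y-x$ gives a real orthonormal basis $f_{x,1},f_{x,2},\ldots$ of the polynomials of degree less than $n_j$ on $C_x$. It has at most $n_j^2$ elements. For $j=0$, let $C_x=\{x\}$ with its one basis function. Write $c_j(f)=\sum_yf(y)c_{j,y}$, and similarly $o(f)$.

For $x\in X_j$, define
\begin{equation}
G_x=\sum_{x',i,i'}\Big(\sum_{y,z}f_{x,i}(y)F(y-z)f_{x',i'}(z)\Big)c_j(f_{x,i})^\dag o(f_{x',i'})-\mathrm{H.c.}
\end{equation}
Here $x'\in\mathbb Z^2$ runs over the markers within distance $\rho_j$ of $x$, of level $j$ if $G=K_j$ and of level $j+1$ if $G=T_j$. If the seeds are $j$-good within distance $2\rho_j$ of $x$, then
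\begin{equation} \label{compress}
\|G_x-G[C_x]\|\le\eta_j.
\end{equation}
Indeed, the omitted sites $z$ are at distance at least $\rho_j-2\ell_{j+1}$ from $C_x$, and Eq. (\ref{kernel}) bounds their contribution. For each level $i\ge1$ that occurs in $G$, the kernel is a superposition of plane waves with $|k|\le2/\ell_i$. On a level-$i$ cell, such a wave is within $3^{n_i}/n_i!$ of a polynomial of degree less than $n_i$. Summing over the $\poly(\ell_{j+1})$ remaining pairs $y,z$ gives Eq. (\ref{compress}).

If $x$ has a color, let $G_{<x}$ be the sum of $G_{x'}$ over the level-$j$ markers of the torus that have a smaller color and lie within distance $5\rho_j$ of $x$. We choose a product $u_x$ of elementary gates $e^{\pm\gamma\gamma'}$, acting on the compressed modes of the markers within distance $6\rho_j$, such that
\begin{equation} \label{gate}
\|u_x-e^{G_x+G_{<x}}e^{-G_{<x}}\|\le2^{-n_j}.
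\end{equation}

\begin{lemma} \label{alg}
Such a product can be found by a deterministic algorithm from $\min\{L,100\rho_j\}$ and the relative positions and colors of the markers within distance $8\rho_j$ of $x$. For $j\ge1$ it takes time $\poly(n_j)$, with an exponent independent of $\kappa$.
\end{lemma}

\begin{proof}
Let $j\ge1$. There are $\poly(n_j)$ markers and modes involved, and coordinates have $O(n_j)$ bits. Replace the Fourier integral for $F$ by a Riemann sum with mesh $2\pi/(n_j^5\ell_{j+1})$. It has $\poly(n_j)$ nonzero terms. By Poisson summation and Eq. (\ref{kernel}), its error at the relevant distances is $e^{-\Omega(n_j^{5/2})}$. On each cell, replace each plane wave by its Taylor polynomial of degree $n_j^2$. A cell is a disjoint union of $\poly(n_j)$ rectangles, over which monomials are summed in closed form. The orthogonalization is done in exact rational arithmetic, up to the final normalization. This gives the coefficients of $G_x$ and $G_{<x}$ to $n_j^2$ bits.

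Write each exponential in Eq. (\ref{gate}) as a product of $\poly(n_j)$ equal factors close to the identity. Decompose the orthogonal matrix of such a factor into small rotations of pairs of Majorana operators. There is no sign ambiguity in the many-body operator, since everything is close to the identity. Any three Majorana operators give a copy of $\mathrm{SU}(2)$, in which the elementary gates generate a dense subgroup. By the Solovay--Kitaev theorem \cite{DN06}, each rotation can be approximated to $b$ bits by elementary gates in time $\poly(b)$.

For $j=0$ there are finitely many inputs, and we store the products in a table.
\end{proof}

Let $U(G)$ apply the gates $u_x$ in order of increasing color, controlled by the seeds. Gates of the same color act on disjoint modes. Thus, $U(G)$ is a unitary defined for all values of the seeds, good or not. It commutes with the seeds and with translations. Put $U_j=U(K_j)U(T_j)$, with $U(T_{J-1})=1$.

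For $1\le j<J$, let $S_j$ be the controlled unitary that swaps each $c_j(f_{x,i})$ with the mode $d$ on the $i$th site of the register of $x$. Put $S_J=1$. Both $U_j$ and $S_{j+1}$ consist of $\poly(\ell_{j+1})$ rounds of commuting gates of diameter $O(\rho_j)$, controls included. Hence, their light cones have radius $\poly(\ell_{j+1})$. Define
\begin{equation}
W_j=S_1\cdots S_jU_0\cdots U_{j-1},\quad\Psi_j=W_j\Omega_j,\quad\Psi=\Psi_J.
\end{equation}
In particular, $\Psi_0$ is the ground state of $H_0$, and $\Psi$ is invariant under translations.

The swaps are commuting involutions that fix the vacuum. Moving them to the right, we see that $\Psi$ is prepared from $|0\rangle$ by the circuit $U_0\cdots U_{J-1}$, with each $c_j(f_{x,i})$, $j\ge1$, replaced by its register mode. The extra layers are untouched, so $\Psi$ is a state of the six physical modes per site.

\begin{lemma} \label{local}
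Let $0\le j<J$, and let $O$ be supported in a ball of radius $\poly(\ell_{j+1})$. Then $|\langle\Psi|O|\Psi\rangle-\langle\Psi_j|O|\Psi_j\rangle|\le\eta_j\|O\|$.
\end{lemma}

\begin{proof}
Let $\|O\|=1$ and $U=U(G)$. We first show that for any unit vector $\phi$ in which the seeds are uniformly distributed,
\begin{equation} \label{step}
|\langle\phi|(U^\dag OU-e^{-G}Oe^G)|\phi\rangle|\le\eta_j.
\end{equation}
Let $R=\poly(\ell_{j+1})$ exceed $100\rho_j$, the radius of the ball, and the radius of the light cone of $U$. Let $B_t$ be the concentric ball of radius $tR$. Form $U'$ from $U$ as follows. Delete the gates with $x\notin B_4$. For $x\in B_4\setminus B_3$, use $e^{G_x+G_{<x}}e^{-G_{<x}}$ with $G_{<x}$ restricted to markers in $B_4$. Only gates outside the light cone of $O$ have changed, so $U^\dag OU=U'^\dag OU'$.

Fix seeds that are $j$-good in $B_5$. Order the markers in $B_4$ by color, breaking ties arbitrarily. Let $Y_x$ be the union of the cells of those preceding $x$, and let $Y'_x$ be the part contributed by markers within distance $5\rho_j$ of $x$. By Eqs. (\ref{compress}) and (\ref{gate}), the gate of $U'$ at $x$ is within $\eta_j$ of $e^{G_x+G[Y'_x]}e^{-G[Y'_x]}$. For any anti-Hermitian $Z$, the unitary $w(t)=e^{t(G_x+Z)}e^{-tZ}$ solves $w'=we^{tZ}G_xe^{-tZ}$. Since $G_x$ is supported within distance $2\rho_j$ of $x$, Lemma \ref{cone} allows us to replace $Y'_x$ by $Y_x$. Using Eq. (\ref{compress}) again, the gate is within $\eta_j$ of $e^{G[Y_x\cup C_x]}e^{-G[Y_x]}$. The product telescopes:
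\begin{equation} \label{tele}
\|U'-e^{G[Y]}\|\le\eta_j,\quad Y:=B_3\cup\bigcup_{x\in X_j\cap B_4}C_x.
\end{equation}
Here we used that the cells cover $B_3$ for good seeds. Note that Eq. (\ref{tele}) holds without any seed-dependent phase.

For arbitrary seeds, $Y$ is a function of the seeds outside $B_1$, which commute with $O$. Applying Lemma \ref{cone} for each of their values gives $\|e^{-G[Y]}Oe^{G[Y]}-e^{-G}Oe^G\|\le\eta_j$. If $Q$ projects onto the good seeds, we conclude that $\|Q(U^\dag OU-e^{-G}Oe^G)Q\|\le\eta_j$. Moreover, $\|(1-Q)\phi\|\le\eta_j$ by Eq. (\ref{good}). This proves Eq. (\ref{step}).

The swap $S_{j+1}$ commutes with $W_j$ and fixes $\Omega_j$. By Eq. (\ref{ideal}),
\begin{equation}
\Psi_{j+1}=W_jS_{j+1}U(K_j)U(T_j)\Omega_{j+1},\quad\Psi_j=W_jS_{j+1}e^{K_j}e^{T_j}\Omega_{j+1}.
\end{equation}
Conjugation by $W_jS_{j+1}$ and by $U(K_j)$ keeps $O$ in a ball of radius $\poly(\ell_{j+1})$. Apply Eq. (\ref{step}) first to $T_j$ and then to $K_j$. The expectation values in $\Psi_{j+1}$ and $\Psi_j$ differ by at most $\eta_j$. Summing the same estimate over the levels $j,\ldots,J-1$ completes the proof.
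\end{proof}

\section{Tensor network states} \label{tns}

The circuit for $\Psi$ has a growing number of levels. Nevertheless, a fixed tensor can run it. In this section, constants other than exponents may depend on $s_1$.

\begin{proposition} \label{tensor}
If $\kappa$ is small enough, then for each large $s_1$ there is a fermionic tensor $A$ such that, for all sufficiently large $L$, its PEPS is nonzero and its normalization $\Phi$ satisfies $\|\Phi-\Psi\|\le e^{-L}$.
\end{proposition}

\begin{proof}
We run the circuit on a rigid hierarchy of processors, draw the hierarchy with finitely many kinds of tensors, and enforce the drawing by local rules on hidden labels. The drawing breaks translational invariance, but all of its translates produce the same state $\Psi$.

\emph{Processors.} For $0\le j<J$, cut the torus into blocks along the coordinates $0,s_j,\ldots,(\lfloor L/s_j\rfloor-1)s_j$ in both directions. These partitions are nested. Each block has a processor, linked to the four adjacent processors of its level and to that of its lower left child. A processor is a circuit on work qubits and work modes, all initially in the vacuum. Its gates come from a finite set: reversible classical gates, gates that copy a seed into a qubit, controlled swaps, and controlled elementary gates.

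The computation begins with an upward sweep. A level-$0$ processor holds its own site. For $j\ge1$, a level-$j$ processor receives the following for each point of $X_{j-1}$ in its block: its relative position, its second seed, whether it belongs to $X_j$, and its mode $d$. At each level, the processors exchange classical data over distance $30\rho_j$. They can then compute the registers, names, and colors of level $j$, as well as the markers and registers of level $j+1$. They relay the points of $X_j$ to their parents. Modes are moved by controlled swaps into empty slots, so the pattern of communication is fixed in advance.

The downward sweep reverses these operations, with one addition. As soon as the level-$j$ processors have their modes back, they execute $U_j$. For each color, the processor containing $x$ runs the algorithm of Lemma \ref{alg}, fetches the modes, applies $u_x$, returns the modes, and erases its work reversibly. A mode carried around the torus acquires the antiperiodic sign, as it should. At the end, all work wires are in the vacuum and the physical modes are in the state $\Psi$. We close the work wires with $\langle0|$.

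For $j\ge2$, a block contains $O(n_{j-1}^4)$ points of $X_{j-1}$, and messages travel across $\poly(n_j)$ blocks. A processor thus has size $\poly(n_j)$, and can be constructed in that time, with an absolute exponent. For $j\le1$ its size is constant. For given $L$ and $j$, the processor depends on its block only through a type of four bits: whether its row and its column of blocks are last on the torus, and whether they are first within a parent. All processors of a level use the same horizontal and vertical links and the same timetable. Consequently, if the network built for a side length $p$ dividing $L$ is repeated periodically on the $L\times L$ torus, it is still a unitary circuit followed by a projection. Its output has norm at most $1$.

\emph{Drawing.} Draw each level-$j$ processor as an $N_j\times N_j$ array, $N_j=O(\poly(n_j))$, of tensors from a fixed finite set of gates, wires, bends, crossings, and vacuum caps. Links to adjacent processors leave through the four sides. The link to the parent leaves through the right side, and the link to the child through the bottom.

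Refine each site into $P\times P$ nodes, where $P$ is a multiple of $9$. Nodes have coordinates $0\le u,w<PL$. Let $v(z)$ be the exponent of $3$ in $z$. For each $j$, choose $N_j$ positive row offsets and $N_j$ positive column offsets with $v=j$. We require them to exceed the corresponding offsets of all lower levels, and consecutive column offsets to differ by more than $9$ times the largest row offset. A greedy choice makes them all $O(n_j^C)$ with an absolute $C$. We take $\kappa$ small and then $P$ large, so that for every $j$ ten times the largest offset is less than $Ps_{\max\{j-1,0\}}$.

Place each processor on the rows and columns with these offsets from the corner of its block. The corner coordinates are multiples of $Ps_j$ and hence of $3^{j+1}$. Thus, all lines used by level $j$ have $v=j$, and no line is used by two levels. Adjacent processors are joined by straight lines. The columns of a parent cross the rows of its lower left child below the parent and to the right of the child. There we place an array that joins the two by bends, caps the cut ends, and lets the other wires pass. At all remaining nodes, used lines pass straight through and unused lines carry nothing. The physical legs sit at a fixed node of each level-$0$ processor.

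This pattern can be read off a one-dimensional sequence. Let $\hat z=z/3^{v(z)}\bmod3$, with $\hat0=0$. For nonzero $u,w$,
\begin{equation}
v(u)<v(w)\iff\widehat{u+w}=\widehat{u-w}=\hat u,\qquad v(u)>v(w)\iff\widehat{u+w}=-\widehat{u-w}=\hat w.
\end{equation}
The forward implications are immediate, and the two conditions on the right exclude each other. If $v(u)=v(w)$, both fail, as one sees from $u+w$ when $\hat u=\hat w$ and from $u-w$ when $\hat u=-\hat w$. Applying this to $(u,w)$ and $(u,3w)$, we can recognize the cases $v(u)=v(w)$ and $v(u)=v(w)+1$. Together with flags that give the used lines and their types, this tells us whether a node belongs to a processor or to a joining array. If it does, and $j=v(u)$, then its address $z=u+9w$ has $v(z)=j$. By the spacing of the columns, $z\bmod Ps_j$ determines the position of the node in these two arrays.

For $|z|\le10PL$, let the symbol $\omega(z)$ record $\hat z$, the flags of row $z$ and column $z$, and the tensor with address $z$ for each of the $16$ types. The alphabet is finite, and the tensor at $(u,w)$ is a fixed function of
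\begin{equation} \label{read}
\omega(u),\quad\omega(w),\quad\omega(u\pm w),\quad\omega(u\pm3w),\quad\omega(u+9w).
\end{equation}
A multitape Turing machine can write $\omega$ in time $O(L)$ from $L$ in unary. Indeed, the entries with $v(z)=j$ form a list of length $O(L/3^j)$. Apart from the alternating digits, it consists of repetitions of the description of the level-$j$ arrays, separated by blanks. Using binary counters, it can be written in time $O(L/3^j)+\poly(n_j,\log L)$. We interleave the lists starting from the highest valuation. The total time is $O(L)$ if $\kappa$ is small enough. This fixes $\kappa$.

\emph{Local rules.} We give each site a label from a finite set, in three layers.

In the first layer, some entire rows, columns, and diagonals $x_1-x_2=\mathrm{const}$ are marked. No site may lie on exactly two marked lines. A bit carried along each column checks that a marked diagonal is met from one marked row to the next, and likewise with rows and columns exchanged. If any row or column is marked, then all three sets of marked lines are nonempty. Each contains the appropriate sum or difference of the other two, so they are cosets of one subgroup of $\mathbb Z/L\mathbb Z$. The marks then cut the torus into $p\times p$ squares with marked diagonals, for some $p$ dividing $L$.

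The second layer uses Kari's Wang tiles \cite{Kar92}. This is a finite set of, say, $\tau$ tiles that tiles the plane but no torus, and in which a tile is determined by its upper and left edges. We impose its matching rules except across the borders of the squares. This excludes labelings without marked rows and columns. The number $t_p$ of ways to tile one square satisfies $1\le t_p\le\tau^{2p}$.

In each square, the third layer holds the space-time diagram of the deterministic machine that writes $\omega$ for side length $p$. The machine rejects if $p<100\rho_1$, and rejection is forbidden. A row stores tapes of length $O(p)$, folded a constant number of times. It performs a constant number of steps, with the state and the scanned symbols broadcast along the row. Thus, the computation fits in the square. The machine leaves suitably offset copies of $\omega$ in the top row. These are passed down the square, each shifted by a fixed number of cells per row. This supplies every entry of (\ref{read}) except $\omega(w)$, which is obtained by reflecting $\omega(u)$ at the diagonal. The third layer is uniquely determined by the first, and each label now specifies the $P\times P$ tensors of its site.

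All rules have finite range. We make them nearest-neighbor rules by letting each label record its neighborhood, and enforce them by copying labels onto the bonds. Let $A$ be the sum over labels of the specified $P\times P$ block, multiplied by $\lambda=e^{-1}\tau^{-2}$ for each marked row and each marked column through the site. The PEPS generated by $A$ is
\begin{equation}
\sum_{p\mid L,\ p\ge100\rho_1}t_p^{(L/p)^2}\lambda^{2L^2/p}\sum_{a\in\{0,\ldots,p-1\}^2}\Psi_{p,a},
\end{equation}
where $\Psi_{p,a}$ is the output of the network of period $p$ translated by $a$. We know that $\|\Psi_{p,a}\|\le1$ and $\Psi_{L,a}=\Psi$. The terms with $p=L$ give $\Psi$ with a coefficient of at least $L^2\lambda^{2L}$. The others have $p\le L/2$ and total norm at most $L^3(\tau\lambda)^{4L}$. The ratio is at most $Le^{-2L}$, which proves the proposition.
\end{proof}

Since $\ell_J\le L^2$, Lemma \ref{local} also holds with $\Phi$ in place of $\Psi$.

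\section{Parent Hamiltonians} \label{parent}

It remains to make $\Phi$ an exact ground state. We begin with two facts about free fermions, both of which follow from a dissipative evolution.

Let $D_mO=[\gamma_m,O\}$. The map $O\mapsto O-\gamma_mD_mO=O/2+(-1)^{|O|}\gamma_mO\gamma_m$ is a contraction that deletes the monomials containing $\gamma_m$. Hence, if $O'$ results from deleting the monomials containing any $\gamma_m$ with $m\in S$, then $\|O'\|\le\|O\|$ and
\begin{equation} \label{delete}
\|O-O'\|\le\sum_{m\in S}\|D_mO\|.
\end{equation}
Given a pure Gaussian state $\Omega$, write $\gamma_m=a_m+a_m^\dag$, where $a_m$ is linear in the Majorana operators and $a_m\Omega=0$. Define
\begin{align} \label{lind}
\mathcal L(O)&=\sum_m\Big((-1)^{|O|}a_m^\dag Oa_m-\frac12\{a_m^\dag a_m,O\}\Big)\nonumber\\
&=\frac12\sum_m\Big((-1)^{|O|}[a_m^\dag,O\}a_m-a_m^\dag[a_m,O\}\Big).
\end{align}
This is a Lindbladian whose jump operators are $a_m$ times the fermion parity, so $e^{t\mathcal L}$ is a contraction. The same is true with any odd operators in place of the $a_m$. For linear $\beta$, the Leibniz rule gives $[\beta,\mathcal L(O)\}-\mathcal L([\beta,O\})=-[\beta',O\}/2$, where $\beta'=\sum_m(\{\beta,a_m^\dag\}a_m+\{\beta,a_m\}a_m^\dag)=\beta$. That is,
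\begin{equation} \label{inter}
[\beta,\mathcal L(O)\}=(\mathcal L-1/2)[\beta,O\}.
\end{equation}

\begin{lemma} \label{transport}
For all vectors $\phi,\phi'$ of norm at most $1$,
\begin{equation}
|\langle\phi|O|\phi'\rangle-\langle\Omega|O|\Omega\rangle\langle\phi|\phi'\rangle|\le\sum_m\big(\|a_m\phi\|\,\|[a_m,O\}\|+\|a_m\phi'\|\,\|[a_m^\dag,O\}\|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $O_t=e^{t\mathcal L}O$. By Eq. (\ref{inter}), $\|[\beta,O_t\}\|\le e^{-t/2}\|[\beta,O\}\|$. By Eq. (\ref{delete}), $O_t$ approaches the scalars, and its expectation value in $\Omega$ is constant. Therefore, $O-\langle\Omega|O|\Omega\rangle=-\int_0^\infty\mathcal L(O_t)\,\mathrm dt$. Now use the second line of Eq. (\ref{lind}).
\end{proof}

The stability of free-fermion gaps is known under various assumptions on the perturbation \cite{Has19, DS19, Kom20}. We include a short proof for our norm.

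\begin{lemma} \label{stable}
For each $0<\alpha<1$ there is $\delta_0>0$, independent of $L$, such that $H_0+V$ has a unique ground state and a gap of at least $\epsilon/2$ whenever $\|V\|_\alpha\le\delta_0$.
\end{lemma}

\begin{proof}
Let $H=H_0+V$ and $\delta=\|V\|_\alpha\le1$. Take the operators $a_m$ of the ground state of $H_0$. Their coefficients decay exponentially. Choose a Schwartz function $f$ such that $\int f(t)e^{-iEt}\,\mathrm dt$ equals $1$ for all quasiparticle energies $E$ of $H_0$ and vanishes for $E\le\epsilon/2$. Put
\begin{equation}
\tilde a_m=\int f(t)e^{iHt}a_me^{-iHt}\,\mathrm dt.
\end{equation}
Each $\tilde a_m$ lowers the energy by more than $\epsilon/2$, so it annihilates every eigenvector within $\epsilon/2$ of the ground-state energy. It suffices to show that the $\tilde a_m$ cannot have two orthogonal common null vectors.

For $V=0$ we have $\tilde a_m=a_m$. The coefficients of $e^{iH_0t}a_me^{-iH_0t}$ have $\ell^1$ norm polynomial in $t$, since its symbol is smooth. Duhamel's formula thus gives $\|\tilde a_m-a_m\|=O(\delta)$. The fermionic Lieb--Robinson bound \cite{NSY18}, with decay function $(1+r)^{-3}e^{-r^\alpha/4}$, states that
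\begin{equation}
\|\{\gamma_n,e^{iHt}\gamma_me^{-iHt}\}\|\le Ce^{C|t|-\dist(m,n)^\alpha/4}.
\end{equation}
Hence, $\|D_n\tilde a_m\|$ decays faster than any power of the distance, uniformly in $L$ and $\delta$. By Eq. (\ref{delete}), $\tilde a_m-a_m$ is a sum over $r$ of odd operators supported within distance $r$ of $m$, with norms $O(\min\{\delta,(1+r)^{-10}\})$.

Let $\tilde{\mathcal L}$ be given by Eq. (\ref{lind}) with $\tilde a_m$ in place of $a_m$. Expanding, we obtain $\tilde{\mathcal L}-\mathcal L=\sum_{x,r}\mathcal E_{x,r}$. Here $\mathcal E_{x,r}$ is a sum of maps $O\mapsto(-1)^{|O|}b^\dag Ob'-\{b^\dag b',O\}/2$ with $b,b'$ odd and supported in the ball $B$ of radius $r$ around $x$. Its norm is at most $e_r$, where $\sum_r(1+r)^4e_r\to0$ as $\delta\to0$. It commutes with $D_n$ for $n\notin B$ and annihilates operators supported outside $B$. By Eq. (\ref{delete}), $\|[D_n,\mathcal E_{x,r}]O\|\le3e_r\sum_{m\in B}\|D_mO\|$ for $n\in B$. For small $\delta$, it follows that
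\begin{equation}
\sum_n\|[D_n,\tilde{\mathcal L}-\mathcal L]O\|\le\frac14\sum_m\|D_mO\|.
\end{equation}
Let $O_t=e^{t\tilde{\mathcal L}}O$. Equation (\ref{inter}) gives
\begin{equation}
\partial_tD_nO_t=(\tilde{\mathcal L}-1/2)D_nO_t+[D_n,\tilde{\mathcal L}-\mathcal L]O_t.
\end{equation}
By contractivity and Gr\"onwall's inequality, $\sum_n\|D_nO_t\|$ decays as $e^{-t/4}$, so $O_t$ approaches the scalars. If $\phi,\phi'$ are common null vectors, then $\langle\phi|O_t|\phi'\rangle$ is constant. If they are also orthogonal, then $\langle\phi|O|\phi'\rangle=0$ for every $O$, so one of them is zero.
\end{proof}

The next lemma provides a local substitute for the projector onto $\Phi$.

\begin{lemma} \label{proj}
There is a constant $C$ with the following property. Let $0\le j<J$, and let $B$ be a ball of radius $R\le\poly(\ell_{j+1})$. There is an even operator $0\le\Pi\le1$ on the physical modes in the concentric ball of radius $R+\ell_{j+1}^C$ such that
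\begin{equation}
\|(1-\Pi)\Phi\|\le\eta_j,\qquad\|O\Pi\|\le\|O\Phi\|+\eta_j\|O\|
\end{equation}
for every operator $O$ on the physical modes in $B$.
\end{lemma}

\begin{proof}
We work with the physical modes and the layers $1,\ldots,j$, and take the operators $a_m$ of $\Omega_j$. Let $B'$ be $B$ enlarged by the light cone of $W_j$. Let $N$ be the sum of $a_m^\dag a_m$ over all $m$ within distance $\rho_j$ of $B'$. Define $N'$ in the same way, with each $a_m$ truncated at distance $\rho_j$. By the decay of the covariance, $\|N-N'\|\le\eta^2$ for some $\eta$ of the form $\eta_j$. Put
\begin{equation}
\Pi'=W_je^{-N'/\eta}W_j^\dag.
\end{equation}
This operator has the required support and is within $\eta$ of $W_je^{-N/\eta}W_j^\dag$, which fixes $\Psi_j$. By Lemma \ref{local}, $\|(1-\Pi')\Phi\|^2\le\langle\Phi|(1-\Pi')|\Phi\rangle\le\eta_j$.

Let $\|O\|=1$. Apply Lemma \ref{transport} to $W_j^\dag O^\dag OW_j$, which is supported in $B'$, with $\phi=\phi'=e^{-N/\eta}\psi$ for an arbitrary unit vector $\psi$. For the $\poly(\ell_{j+1})$ indices $m$ that occur in $N$, we have $\|a_m\phi\|^2\le\|Ne^{-2N/\eta}\|\le\eta$. For the other indices, the norms of the graded commutators sum to at most $\eta_j$. Thus, $\|O\Pi'\|^2\le\|O\Psi_j\|^2+\eta_j$, and Lemma \ref{local} allows us to replace $\Psi_j$ by $\Phi$.

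Finally, let $\Pi$ be the compression of $\Pi'$ to the vacuum of the extra layers. Both bounds survive because these layers are empty in $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $A$ be the tensor of Proposition \ref{tensor}, and let $E_0$ be the ground-state energy of $H_0$. Expand $a_m$ in the quasiparticle annihilation operators of $H_0$, and multiply each coefficient by the square root of the corresponding energy. This gives linear operators $b_m$ with exponentially decaying coefficients such that
\begin{equation}
H_0-E_0=\sum_mb_m^\dag b_m.
\end{equation}
We correct each $b=b_m$ at the origin so that it annihilates $\Phi$. Let $b^{(0)}$ be its truncation at distance $\ell_1$. By Lemma \ref{local} with $j=0$, $\|b^{(0)}\Phi\|\le\eta_0$. Define
\begin{equation}
b^{(j+1)}=b^{(j)}(1-\Pi_j),\quad0\le j\le J.
\end{equation}
For $j<J$, $\Pi_j$ is given by Lemma \ref{proj} for the ball supporting $b^{(j)}$. For $j=J$, we take $\Pi_J=|\Phi\rangle\langle\Phi|$. The norms of the $b^{(j)}$ do not increase, and $b^{(j+1)}$ is supported within distance $O(\ell_{j+1}^C)$ of the origin. The first bound of Lemma \ref{proj} gives $\|b^{(j)}\Phi\|\le\eta_{j-1}$ for $j\ge1$. The second, or the definition of $\Pi_J$, then gives
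\begin{equation}
\|b^{(j+1)}-b^{(j)}\|=\|b^{(j)}\Pi_j\|\le\exp(-\ell_{j+1}^c)
\end{equation}
with $0<c<1$ independent of $j,L,s_1$. The last operator $\tilde b=b^{(J+1)}$ annihilates $\Phi$ exactly. So do its translates, since $\Phi$ is translationally invariant. Put
\begin{equation}
V=\sum_m(\tilde b_m^\dag\tilde b_m-b_m^\dag b_m),
\end{equation}
and fix $0<\alpha<\min\{1,c/C\}$. Expand the products and assign each term to the larger of its two concentric balls. We obtain
\begin{equation}
\|V\|_\alpha=O\Big(e^{-\Omega(\ell_1)}+\sum_{j\ge1}\exp\big(O(\ell_j^{C\alpha})-\ell_j^c\big)\Big),
\end{equation}
which tends to $0$ as $s_1\to\infty$, uniformly in $L$. Choose $s_1$ so that $\|V\|_\alpha\le\min\{\delta,\delta_0\}$. Lemma \ref{stable} gives (i). The operator $H_0+V-E_0=\sum_m\tilde b_m^\dag\tilde b_m$ is positive semidefinite and annihilates $\Phi$, which gives (ii).

For (iii), take a constant $C'\ge2$ such that both $\rho_j$ and the radius of the light cone of $W_j$ are at most $\ell_{j+1}^{C'}/8$. Let $O,O'$ be at distance $r\ge\ell_1^{C'}$, and choose $j$ with $\ell_{j+1}^{C'}\le r<\ell_{j+2}^{C'}$. Then $j<J$. By Lemma \ref{local}, we may compute the correlation in $\Psi_j$ at the cost of an error $\eta_j$. The supports of $W_j^\dag OW_j$ and $W_j^\dag O'W_j$ are at least $r/2$ apart. Apply Lemma \ref{transport} to the first, with $\phi=\Omega_j$ and $\phi'=W_j^\dag O'W_j\Omega_j$. Since $\|a_m\phi'\|\le\|[a_m,W_j^\dag O'W_j\}\|$, the decay of the covariance bounds the correlation by $\eta_j$. This is at most $e^{-r^\alpha}$, provided that $\alpha$ was chosen small enough.
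\end{proof}

\begin{proof}[Proof of Corollary \ref{chern}]
Take two copies of the modes $c_x,d_x$, with Majorana operators $\gamma_m,\gamma'_m$, and one set of seeds. In terms of the modes $(\gamma_m+i\gamma'_m)/\sqrt2$, the doubled Hamiltonian conserves the particle number. Its Bloch Hamiltonian is the Bogoliubov--de Gennes Hamiltonian of one copy, so its Chern number is $\pm1$. The charge generates rotations between the copies, and the modes $q_{x,i}$ are neutral.

In the network, double every wire that carries a mode $c$, $d$, or a work mode, and apply each controlled Gaussian gate to both copies. The proof of Theorem \ref{main} is unchanged. Every tensor is now invariant under the rotations, and hence so is $\Phi$. Averaging $V$ over the rotations preserves its norm bound and keeps $\Phi$ a ground state, and Lemma \ref{stable} still applies. Stacking copies of this system and of its complex conjugate gives every $\nu$.
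\end{proof}

The Hamiltonian $H_0+V$ is not the conventional finite-range parent Hamiltonian of the PEPS, and we make no claim that the tensor is injective. Theorem \ref{main} shows that any no-go theorem for interacting chiral PEPS must use some assumption of this kind, or truly exponential decay. It is an open problem whether the stretched exponentials in Theorem \ref{main} can be improved to exponentials.

\section*{Notes}

Several ingredients come from earlier work. Multiscale circuits for chiral states were studied in Refs. \cite{SM16, CZG19, LM19}, and Eq. (\ref{ideal}) is a discrete relative of the flow in Ref. \cite{CZG19}. Drawing different scales on different lines of a PEPS is due to Barthel, Kliesch, and Eisert \cite{BKE10}. The gates (\ref{gate}) follow the patching method of Refs. \cite{Osb06, HHKL18}. The markers use Mat\'ern's thinning \cite{Mat86}, and the colors use a variant of Linial's reduction \cite{Lin92}. Forcing a periodic grid of computations with an aperiodic background is the method of Jeandel and Vanier \cite{JV15}. The dissipative estimates adapt the techniques of Refs. \cite{MZ95, ZDH25, SMBB25}; in particular, Ref. \cite{ZDH25} treats energy-filtered jump operators for weakly interacting fermions.

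\end{document}
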